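# Mix Sparse Optimization: Oracle Property of Iterative Mix Thresholding with Linear Dependence on the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract** Hu, Lu, Yang and Zhang introduced the iterative mix thresholding algorithm with continuation (IMTC) for least squares with an $\ell_{2,0}$ and an $\ell_0$ penalty. They showed that it converges to a local minimum, whereas their oracle inequality and recovery bound concern global minima. We prove an oracle inequality and a recovery bound for the point that the IMTC actually computes, when it starts from zero and the penalty decreases slowly enough. The matrix may have any restricted condition number $\kappa$, provided that the restriction covers vectors whose penalty is $O(\kappa)$ times that of the target. Previous guarantees for hard thresholding with mix sparsity require a factor of order $\kappa^2$. Our factor is uniform over all stable constant stepsizes, however small. As consequences, the IMTC with a suitable stepsize approximates the global minimum within a factor close to $4\kappa$, and the best previous bound on the squared error of hard thresholding under random noise improves by a factor of order $\kappa^2$. Examples show that the linear dependence on $\kappa$ is optimal for the IMTC, and that it fails for general fixed points of the iteration.

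**Keywords** mix sparse optimization, $\ell_0$ regularization, sparse eigenvalue condition, oracle inequality, iterative thresholding algorithm, continuation technique

## 1 Introduction

Many problems in signal processing and statistics ask for a vector $\bar x\in\mathbb R^n$ from observations
$$b=A\bar x+\varepsilon,$$
where $A\in\mathbb R^{m\times n}$ is known and $\varepsilon$ is noise. When $m\ll n$, this is possible only if $\bar x$ has some structure, such as sparsity.

### 1.1 Mix sparse optimization

Let the indices be partitioned into groups $\mathcal G_1,\dots,\mathcal G_N$. A vector is mix sparse (or double sparse) if both its number $\|x\|_{2,0}$ of nonzero groups and its number $\|x\|_0$ of nonzero entries are small. The standard convex model for such vectors is the sparse group Lasso [16], whose statistical theory is developed in [4]. Hu, Lu, Yang and Zhang [7] studied the nonconvex model
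$$\min_{x\in\mathbb R^n}F(x):=f(x)+R(x),\qquad f(x):=\|Ax-b\|^2,\quad R(x):=\lambda\|x\|_{2,0}+\tau\|x\|_0. \tag{1.1}$$
For $b=A\bar x$, they bounded the squared prediction error of a global minimum by $R(\bar x)$. Under a joint sparse eigenvalue condition (JSEC), they bounded its squared distance to $\bar x$ by a multiple of $R(\bar x)$ [7, Theorems 2.1 and 2.2].

Their main algorithmic result is that the IMTC, with stepsizes bounded away from $0$ and below $1/(2\|A\|^2)$, converges linearly to a local minimum of (1.1) [7, Theorems 3.2 and 3.3]. They point out the gap between these two results. It is a large one, because for $\tau>0$ the least squares fit on any support is a local minimum. The journal version [8] adds approximate recovery under a restricted isometry assumption.

### 1.2 Hard thresholding methods

Hard thresholding with a decreasing threshold has been analyzed under coherence and restricted isometry conditions in [6, 10, 14]. For mix sparse vectors, Zhang, Li, Liu and Yin [19] obtained the minimax rate with a related operator and an isometry constant $\delta<0.11$.

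The strongest result we know is due to Liu, Li, Zhang and Yin [13, Theorem 1], who allow every $\delta<1$. Write $\kappa=(1+\delta)/(1-\delta)$. For a target with $S$ groups and $s$ entries, they assume the isometry on supports with $(1+2a)S$ groups and $(1+4a)s$ entries, where $a>2(\kappa-1)^2$. Their bound on the squared error grows like $\kappa^4$.

A factor $\kappa^2$ also appears without groups. Hard thresholding to a fixed cardinality works with $O(\kappa^2s)$ entries [9], and this order is tight for that method [2, 12]. The order $\kappa s$ has been reached by changing the iteration, either through shrinkage [12] or through adaptive $\ell_2$ regularization [1, 2]. Under a form of the small-set expansion hypothesis, no polynomial-time method for sparse least squares achieves a smaller power of $\kappa$ [11].

### 1.3 Aims of this paper

We show that the IMTC attains the linear order with its iteration unchanged. Suppose that $A$ has condition number $\kappa$ on $\{x:R(x)\le K\}$. In the noiseless case, Theorem 3.1 applies when
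$$K\ge(1+64\kappa)R(\bar x).$$
It shows that the IMTC converges linearly to a local minimum which satisfies an oracle inequality and a recovery bound. This holds for every constant stepsize below the restricted stability limit, including all constant stepsizes allowed in [7]. For stepsizes near that limit and slow continuation, $64$ can be replaced by any number larger than $4$.

The theorem allows arbitrary data $b$ and an arbitrary comparison vector $\bar x$. We deduce an approximation ratio for (1.1) and a condition for convergence to its global minimum (Corollary 3.1). In the setting of [13], we reduce the required order from $\kappa^2$ to $\kappa$ and the squared error from $\kappa^4$ to $\kappa^2$ (Corollary 3.2).

We assume more than [7, Theorem 3.2], which needs no condition on $A$, on the initial point or on the speed of continuation. Proposition 4.1 shows that our conclusions are false in that generality. In particular, the iteration has fixed points whose value exceeds the minimum by a factor of order $\kappa^2$, so the proof must use the whole trajectory.

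The proof charges the growth of the support to the entries of $\bar x$ that are currently missing. We integrate this charge over all threshold levels, and the total for each entry does not depend on the scale of that entry. A correction term in the Lyapunov function makes the estimate uniform in the stepsize.

Several ingredients have earlier sources. Keeping the iterates sparse along a homotopy is the approach of [17] and [10, 14]. Testing an oversized support on a subset is used in [14, 19]. Counting wrong selections scale by scale goes back to Zhang's analysis of orthogonal matching pursuit [18], which gives the order $\kappa\log\kappa$. The weights in Section 2.3 come from the convex relaxation of set functions in [15].

### 1.4 Notations and organization

Throughout, $\lambda,\tau\ge0$ and $\lambda+\tau>0$. We write $a_+:=\max\{a,0\}$, $n_{\max}:=\max_i|\mathcal G_i|$ and $g(x):=A^\top(b-Ax)$. The vector $x_{\mathcal J}\in\mathbb R^n$ agrees with $x$ on $\mathcal J$ and vanishes elsewhere, and $\mathbf 1_{\mathcal J}$ is the indicator vector of $\mathcal J$. The cost of an index set is
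$$p(\mathcal J):=\lambda\,|\{i:\mathcal G_i\cap\mathcal J\ne\emptyset\}|+\tau|\mathcal J|.$$
It is monotone and subadditive, and $R(x)=p(\operatorname{supp}x)$.

Section 2 states the algorithm and proves estimates for one iteration. Section 3 contains the main theorem and its consequences. Section 4 gives worst-case examples.

## 2 Iterative mix thresholding algorithm with continuation

The following is [7, Algorithm 3.1] with initial point zero, constant stepsize $v=h/2$ and parameters $(\lambda_k,\tau_k)=\theta_k(\lambda,\tau)$.

**Algorithm 2.1.** Fix $h>0$ and a nonincreasing sequence $\theta_k\to1$. Put $x^0:=0$. For $k\ge0$, let $z^k:=x^k+hg(x^k)$ and
$$y^k_j:=\begin{cases}z^k_j,&(z^k_j)^2>h\theta_k\tau,\\0,&\text{otherwise},\end{cases}\qquad
x^{k+1}_{\mathcal G_i}:=\begin{cases}y^k_{\mathcal G_i},&\|y^k_{\mathcal G_i}\|^2>h\theta_k(\lambda+\tau\|y^k_{\mathcal G_i}\|_0),\\0,&\text{otherwise}.\end{cases}$$

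Define
$$\sigma_k:=\sqrt{\theta_k/h},\qquad \mathcal T_k:=\operatorname{supp}x^k,\qquad e_i(u):=\sum_{j\in\mathcal G_i}(u_j^2-\tau)_+.$$
For $j\in\mathcal G_i$, the two thresholding steps say that
$$j\in\mathcal T_{k+1}\iff |z_j^k|>h\sigma_k\sqrt\tau\ \text{ and }\ e_i\big(z^k/(h\sigma_k)\big)>\lambda. \tag{2.1}$$
Thus $\mathcal T_{k+1}$ maximizes $\|z^k_{\mathcal J}\|^2-h\theta_kp(\mathcal J)$ over all index sets. This gives the proximal formulation of [7, Proposition 3.2]:
$$x^{k+1}\in\arg\min_y\Big\{-2\langle g(x^k),y-x^k\rangle+\tfrac1h\|y-x^k\|^2+\theta_kR(y)\Big\}. \tag{2.2}$$

### 2.1 Joint sparse eigenvalue condition

**Definition 2.1.** Let $0<\mu\le L$. We say that $A$ satisfies JSEC$(K;\mu,L)$ if
$$\mu\|x\|^2\le\|Ax\|^2\le L\|x\|^2\quad\text{whenever }R(x)\le K.$$
We then write $\kappa:=L/\mu$.

The JSEC of [7] is the existence of such a $\mu$ for $K=\lambda S+\tau s$. The upper inequality always holds with $L=\|A\|^2$.

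In Sections 2 and 3 we assume the following.

- **(A1)** $A$ satisfies JSEC$(K;\mu,L)$, and $\eta:=hL<1$.
- **(A2)** $\theta_0$ is so large that $x^1=0$. For some $\rho\in(0,1)$, we have $\theta_k\ge(1-\rho h\mu)\theta_{k-1}$ for all $k\ge1$.

Since $L$ can be taken at most $\|A\|^2$, every stepsize $v<1/(2\|A\|^2)$ is allowed. The first part of (A2) holds if $\theta_0\ge h\max_i\|(A^\top b)_{\mathcal G_i}\|^2/(\lambda+\tau)$.

We also fix an arbitrary $\bar x$ with $0<R(\bar x)\le K$, and put $\mathcal S:=\operatorname{supp}\bar x$ and $\varepsilon:=b-A\bar x$. The noise enters only through
$$\omega:=f(\bar x)-\min_{R(x)\le2K}f(x),\qquad 0\le\omega\le\|\varepsilon\|^2.$$
Finally, set
$$\chi:=\frac{1+3\eta}{4\eta}\ge1,\qquad c:=h\chi=h+\frac{1-\eta}{4L}\in\Big[\frac1{4L},\frac1L\Big].$$

### 2.2 Descent property

For an index set $\mathcal T$ and $u\in\mathbb R^n$, let $\mathcal V(\mathcal T,u)$ be obtained as follows. Start from $\mathcal T$. In every group $\mathcal G_i$ that meets $\mathcal T$ or has $e_i(u)>\lambda$, add all indices $j$ with $u_j^2>\tau$. With $\mathcal V=\mathcal V(\mathcal T,u)$, define
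$$\begin{aligned}\Gamma(\mathcal T,u)&:=\|u_{\mathcal V}\|^2-p(\mathcal V)+p(\mathcal T)\\&=\|u_{\mathcal T}\|^2+\sum_{i:\,\mathcal G_i\cap\mathcal T\neq\emptyset}\ \sum_{j\in\mathcal G_i\setminus\mathcal T}(u_j^2-\tau)_++\sum_{i:\,\mathcal G_i\cap\mathcal T=\emptyset}(e_i(u)-\lambda)_+\end{aligned} \tag{2.3}$$
and
$$D(\mathcal T,u):=\sum_{j\in\mathcal T}(\tau-u_j^2)_++\sum_{i:\,\mathcal G_i\cap\mathcal T\ne\emptyset}(\lambda-e_i(u))_+.$$
Our Lyapunov function is
$$E(x,\sigma):=\frac{f(x)-f(\bar x)}{\sigma^2}+hR(x)+(c-h)\,D\big(\operatorname{supp}x,\,g(x)/\sigma\big).$$
The term $D$ charges nothing for an index when it enters the support, and charges its full cost once the gradient has become small. This allows the weight $c\ge 1/(4L)$ on the support even when $h$ is tiny.

**Lemma 2.1.** *The following hold.*

(i) *$0\le D(\mathcal T,u)\le p(\mathcal T)$. Moreover, $D$ is nondecreasing in $\mathcal T$ and nonincreasing in each $|u_j|$.*

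(ii) *$D(\mathcal V(\mathcal T,u),u)=D(\mathcal T,u)$.*

(iii) *Let $\mathcal W$ consist of $\mathcal T$ and all $j$ with $u_j^2>\tau$ whose group meets $\mathcal T$. Then, for every $\tilde u$,*
$$D(\mathcal T,\tilde u)\le D(\mathcal T,u)+2\|u_{\mathcal W}\|\,\|(u-\tilde u)_{\mathcal W}\|.$$

*Proof.* Assertion (i) is immediate, and (ii) holds because every added term is zero. For (iii), put
$$\phi_j:=\big[(\tau-\tilde u_j^2)_+-(\tau-u_j^2)_+\big]_+,\qquad \psi_j:=\big[(u_j^2-\tau)_+-(\tilde u_j^2-\tau)_+\big]_+.$$
The first sum in $D$ increases by at most $\sum_{j\in\mathcal T}\phi_j$. The second increases by at most $\sum_{j\in\mathcal W}\psi_j$, because $\psi_j=0$ unless $u_j^2>\tau$. Now
$$\phi_j+\psi_j=(u_j^2-\tilde u_j^2)_+\le2|u_j|\,|u_j-\tilde u_j|,$$
and the Cauchy–Schwarz inequality gives (iii). □

We write $\mathcal V_k$ and $\Gamma_k$ for the values of $\mathcal V$ and $\Gamma$ at $(\mathcal T_k,g(x^k)/\sigma_k)$.

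**Lemma 2.2.** *We have $\mathcal T_k\cup\mathcal T_{k+1}\subseteq\mathcal V_k$. If $p(\mathcal V_k)\le K$, then*
$$f(x^{k+1})+\theta_kR(x^{k+1})\le f(x^k)+\theta_kR(x^k)-\theta_k\Gamma_k-\frac{1-\eta}{h}\|x^{k+1}-x^k\|^2, \tag{2.4}$$
$$E(x^{k+1},\sigma_k)\le E(x^k,\sigma_k)-h\Gamma_k. \tag{2.5}$$

*Proof.* Write $\sigma=\sigma_k$, $g=g(x^k)$, $u=g/\sigma$ and $\Delta=x^{k+1}-x^k$. Outside $\mathcal T_k$ we have $z_j^k=h\sigma u_j$, so the inclusion follows from (2.1).

At $y=x^k+hg_{\mathcal V_k}$, the objective in (2.2) is at most
$$-h\|g_{\mathcal V_k}\|^2+\theta_kp(\mathcal V_k)=\theta_kR(x^k)-\theta_k\Gamma_k.$$
Since $\Delta$ is supported in $\mathcal V_k$, we also have $f(x^{k+1})\le f(x^k)-2\langle g,\Delta\rangle+L\|\Delta\|^2$. These two estimates and (2.2) give (2.4).

Let $\mathcal W$ be the set in Lemma 2.1(iii) for the pair $(\mathcal T_{k+1},u)$. If $j\in\mathcal T_{k+1}$, then $hg_j=\Delta_j$. If $j\in\mathcal W\setminus\mathcal T_{k+1}$, then the group of $j$ is kept while $j$ is not, so $|z^k_j|\le h\sigma\sqrt\tau$. As $u_j^2>\tau$, this forces $x_j^k\ne0$. Hence $k\ge1$ and
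$$|x^k_j|>h\sigma_{k-1}\sqrt\tau\ge|z^k_j|,$$
which gives $h|g_j|=|z_j^k-x_j^k|\le2|x^k_j|=2|\Delta_j|$.

Therefore $\mathcal W\subseteq\mathcal V_k$ and $\|g_{\mathcal W}\|\le2\|\Delta\|/h$. The principal submatrix of $A^\top A$ on $\mathcal V_k$ has norm at most $L$, so $\|(g-g(x^{k+1}))_{\mathcal W}\|\le L\|\Delta\|$. By Lemma 2.1,
$$D\big(\mathcal T_{k+1},g(x^{k+1})/\sigma\big)\le D(\mathcal T_{k+1},u)+\frac{4L\|\Delta\|^2}{h\sigma^2}\le D(\mathcal T_k,u)+\frac{4L\|\Delta\|^2}{h\sigma^2}.$$
Multiply this by $c-h=(1-\eta)/(4L)$ and add (2.4) divided by $\sigma^2$. The terms in $\|\Delta\|^2$ cancel, and (2.5) follows. □

The next lemma supplies the hypothesis of Lemma 2.2 using only the current iterate.

**Lemma 2.3.** *If $R(x^k)\le K$ and $E(x^k,\sigma_k)+h\omega\le c\,(K-R(\bar x))$, then $p(\mathcal V_k)\le K-R(\bar x)$.*

*Proof.* Let $\sigma,g,u$ be as in the previous proof. List $\mathcal V_k$ group by group, and let $\mathcal J$ be the longest initial segment with $p(\mathcal J)\le K$. Put $\iota=1$ if $\mathcal J$ contains some but not all of a set $\mathcal V_k\cap\mathcal G_i$, and $\iota=0$ otherwise.

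If $\mathcal G_i$ meets $\mathcal V_k$, then $\mathcal V_k$ contains every $j\in\mathcal G_i$ with $u_j^2>\tau$. Such a group therefore contributes at least $\lambda+\sum_{j\in\mathcal V_k\cap\mathcal G_i}(\tau-u_j^2)$ to $D(\mathcal V_k,u)$. The partly listed group, if there is one, contributes at least $\sum_{j\in\mathcal J\cap\mathcal G_i}(\tau-u_j^2)$. All contributions are nonnegative, so
$$p(\mathcal J)-\iota\lambda\le D(\mathcal V_k,u)+\|u_{\mathcal J}\|^2=D(\mathcal T_k,u)+\|u_{\mathcal J}\|^2. \tag{2.6}$$

The vector $y=x^k+g_{\mathcal J}/L$ has $R(y)\le2K$. Hence
$$f(\bar x)-\omega\le f(y)\le f(x^k)-\|g_{\mathcal J}\|^2/L.$$
Since $c\le1/L$ and $\sigma^{-2}\le h$, this gives
$$c\|u_{\mathcal J}\|^2\le\frac{f(x^k)-f(\bar x)}{\sigma^2}+h\omega.$$
Also $cD(\mathcal T_k,u)\le hR(x^k)+(c-h)D(\mathcal T_k,u)$ by Lemma 2.1(i). So (2.6) and the hypothesis imply
$$p(\mathcal J)\le K-R(\bar x)+\iota\lambda.$$

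Suppose that $\mathcal J\ne\mathcal V_k$. Appending the next index raises the cost by $\tau+(1-\iota)\lambda$. As $R(\bar x)\ge\lambda+\tau$, the new cost is still at most $K$, contrary to the choice of $\mathcal J$. Thus $\mathcal J=\mathcal V_k$ and $\iota=0$. □

### 2.3 Comparison with a mix sparse vector

We distribute the cost $R(\bar x)$ over the entries of $\bar x$. For each group meeting $\mathcal S$, choose $(w_j)_{j\in\mathcal S\cap\mathcal G_i}$ to maximize $\sum_j\sqrt{w_j}\,|\bar x_j|$ over the compact set
$$w_j\ge\tau,\qquad\sum_{j\in\mathcal S\cap\mathcal G_i}(w_j-\tau)\le\lambda. \tag{2.7}$$
Then $w_j\le\lambda+\tau$ and $\sum_{j\in\mathcal S}w_j\le R(\bar x)$. Define
$$\Psi(\sigma):=\sum_{j\in\mathcal S}\Big(2\sigma\sqrt{w_j}\,|\bar x_j|-(1-\rho)\mu\,\bar x_j^2\Big)_+,\qquad I(\sigma):=\int_\sigma^\infty\frac{2\Psi(t)}{t^3}\,dt.$$
The function $\Psi$ is nondecreasing. For $a\ge0$ and $d>0$ we have $\int_0^\infty2(at-d)_+t^{-3}\,dt=a^2/d$. The factors $\bar x_j^2$ therefore cancel in each term of $I$, and
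$$I(\sigma)\le\sum_{j\in\mathcal S}\frac{4w_j}{(1-\rho)\mu}\le B:=\frac{4R(\bar x)}{(1-\rho)\mu}\quad\text{for all }\sigma>0. \tag{2.8}$$

**Lemma 2.4.** *For every $k$,*
$$\langle g(x^k),\bar x-x^k\rangle\le\sigma_k\sum_{j\in\mathcal S\setminus\mathcal T_k}\sqrt{w_j}\,|\bar x_j|+\sigma_k\sqrt{\Gamma_k}\,\|x^k-\bar x\|. \tag{2.9}$$
*If $R(x^k-\bar x)\le K$ and $0\le\alpha\le\rho h\mu$, then*
$$\alpha\big(f(x^k)-f(\bar x)-\Psi(\sigma_k)\big)\le h\sigma_k^2\,\Gamma_k. \tag{2.10}$$

*Proof.* Let $u=g(x^k)/\sigma_k$ and $d=x^k-\bar x$. Put $\xi_i=0$ if $\mathcal G_i$ meets $\mathcal T_k$. For the other groups, put $\xi_i=1$ if $e_i(u)\le\lambda$, and $\xi_i=\lambda/e_i(u)$ otherwise.

Define $q_j=0$ on $\mathcal T_k$. For $j\in\mathcal G_i\setminus\mathcal T_k$, let $q_j$ have the sign of $u_j$ and satisfy
$$q_j^2=\min\{u_j^2,\tau\}+\xi_i(u_j^2-\tau)_+.$$
Each $q_j$ lies between $0$ and $u_j$. By (2.3),
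$$\|u-q\|^2\le\|u\|^2-\|q\|^2=\Gamma_k.$$

In a group meeting $\mathcal T_k$, we have $q_j^2\le\tau\le w_j$ for $j\in\mathcal S$. In any other group, the numbers $\max\{q_j^2,\tau\}$, $j\in\mathcal S\cap\mathcal G_i$, satisfy (2.7). By the choice of the weights,
$$\langle q,\bar x-x^k\rangle=\langle q,\bar x\rangle\le\sum_{j\in\mathcal S\setminus\mathcal T_k}\sqrt{w_j}\,|\bar x_j|.$$
Writing $u=q+(u-q)$ proves (2.9).

For (2.10), we use
$$f(x^k)-f(\bar x)=2\langle g(x^k),\bar x-x^k\rangle-\|Ad\|^2,\qquad \|Ad\|^2\ge\mu\|d\|^2,$$
together with
$$2\alpha\sigma_k\sqrt{\Gamma_k}\,\|d\|\le h\sigma_k^2\Gamma_k+\frac{\alpha^2}{h}\|d\|^2\le h\sigma_k^2\Gamma_k+\alpha\rho\mu\|d\|^2.$$
With (2.9), these give
$$\alpha\big(f(x^k)-f(\bar x)\big)\le h\sigma_k^2\Gamma_k+\alpha\Big(2\sigma_k\sum_{j\in\mathcal S\setminus\mathcal T_k}\sqrt{w_j}\,|\bar x_j|-(1-\rho)\mu\|d\|^2\Big).$$
Since $\|d\|^2\ge\sum_{j\in\mathcal S\setminus\mathcal T_k}\bar x_j^2$, the last bracket is at most $\Psi(\sigma_k)$. □

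## 3 Oracle property and recovery bound

### 3.1 Convergence theory of IMTC

Put
$$C_0:=1+\frac{16\kappa}{(1+3\eta)(1-\rho)^2},\qquad C_1:=\frac{4}{(1-\rho)h\mu}=\frac{4\kappa}{(1-\rho)\eta}.$$
For $\rho=1/2$ we have $C_0\le1+64\kappa$ at every stepsize. As $\eta\to1$ and $\rho\to0$, we have $C_0\to1+4\kappa$ and $C_1\to4\kappa$.

**Theorem 3.1.** *Let $\{x^k\}$ be generated by Algorithm 2.1 under (A1) and (A2). Let $\bar x$ be any vector with $0<R(\bar x)\le K$ and*
$$K\ge C_0R(\bar x)+\omega/\chi. \tag{3.1}$$
*Then the following hold.*

(i) *For every $k\ge0$, we have $R(x^k)\le K-R(\bar x)$ and*
$$f(x^{k+1})+\theta_kR(x^{k+1})\le f(\bar x)+C_1\theta_kR(\bar x), \tag{3.2}$$
$$\sqrt\mu\,\|x^{k+1}-\bar x\|\le2\sqrt\omega+\sqrt{C_1\theta_kR(\bar x)}. \tag{3.3}$$

(ii) *The sequence converges to a local minimum $x^*$ of (1.1), and $\|x^{k+1}-x^*\|\le(1-h\mu)\|x^k-x^*\|$ for all large $k$.*

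(iii) *The limit satisfies the oracle inequality and the recovery bound*
$$\|Ax^*-b\|^2+\chi R(x^*)\le\|A\bar x-b\|^2+C_1R(\bar x), \tag{3.4}$$
$$\sqrt\mu\,\|x^*-\bar x\|\le\|A(x^*-\bar x)\|\le\sqrt\omega+\sqrt{\frac{R(\bar x)}{h\mu}}. \tag{3.5}$$

*Proof.* (i) Condition (3.1) is equivalent to
$$\frac{B}{1-\rho}+h\omega\le c\,(K-R(\bar x)). \tag{3.6}$$
Set $\sigma_{-1}:=\sigma_0$. We prove by induction that
$$R(x^k)\le K-R(\bar x),\qquad E(x^k,\sigma_{k-1})\le I(\sigma_{k-1}). \tag{3.7}$$

Since $x^0=0$, (2.1) and (A2) give $\mathcal V_0=\mathcal T_1=\emptyset$, so $\Gamma_0=0$. By (2.10) with $\alpha=\rho h\mu$ and the monotonicity of $\Psi$,
$$E(0,\sigma_0)=\frac{f(0)-f(\bar x)}{\sigma_0^2}\le\frac{\Psi(\sigma_0)}{\sigma_0^2}\le I(\sigma_0).$$

Now assume (3.7) for some $k$, and put $\alpha:=1-\sigma_k^2/\sigma_{k-1}^2$. By (A2), $0\le\alpha\le\rho h\mu\le\rho$. The last two terms of $E(x^k,\sigma)$ are nonnegative and nondecreasing in $\sigma$, and $(1-\alpha)\sigma_k^{-2}=\sigma_{k-1}^{-2}$. Hence, whatever the sign of $f(x^k)-f(\bar x)$,
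$$(1-\alpha)E(x^k,\sigma_k)\le E(x^k,\sigma_k)-\alpha\frac{f(x^k)-f(\bar x)}{\sigma_k^2}\le E(x^k,\sigma_{k-1})\le I(\sigma_{k-1}). \tag{3.8}$$

By (2.8), it follows that $E(x^k,\sigma_k)\le B/(1-\rho)$. So (3.6) and Lemma 2.3 give $p(\mathcal V_k)\le K-R(\bar x)$. Lemma 2.2 now applies, and in particular $R(x^{k+1})\le K-R(\bar x)$. Using (2.5), (2.10) and (3.8) in turn, we obtain
$$\begin{aligned}E(x^{k+1},\sigma_k)&\le E(x^k,\sigma_k)-\frac{\alpha}{\sigma_k^2}\big(f(x^k)-f(\bar x)-\Psi(\sigma_k)\big)\\&\le I(\sigma_{k-1})+\Psi(\sigma_k)\int_{\sigma_k}^{\sigma_{k-1}}\frac{2\,dt}{t^3}\ \le\ I(\sigma_k).\end{aligned}$$
This proves (3.7). In particular,
$$E(x^{k+1},\sigma_k)\le B\quad\text{for all }k. \tag{3.9}$$
Dropping the term $D$ and multiplying by $\sigma_k^2$ gives (3.2).

Next, let $R(x)\le K-R(\bar x)$ and $d=x-\bar x$. For every real $t$ we have $R(\bar x+td)\le K$, so
$$-\omega\le f(\bar x+td)-f(\bar x)=t^2\|Ad\|^2-2t\langle\varepsilon,Ad\rangle.$$
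Optimizing in $t$ gives
$$|\langle\varepsilon,Ad\rangle|\le\sqrt\omega\,\|Ad\|. \tag{3.10}$$
For $x=x^{k+1}$, (3.2) then yields $\|Ad\|^2-2\sqrt\omega\,\|Ad\|\le C_1\theta_kR(\bar x)$. Together with $\|Ad\|\ge\sqrt\mu\,\|d\|$, this implies (3.3).

(ii) We use the support stabilization argument of [3, 7]. Inequality (2.4) holds for every $k$, and $\theta_k$ is nonincreasing. Summation shows that $\Gamma_k\to0$ and $\|x^{k+1}-x^k\|\to0$.

If $\tau>0$, every nonzero entry of an iterate exceeds $\sqrt{h\tau}$ in absolute value. Thus $\mathcal T_k$ is eventually a fixed set $\mathcal J$. If $\tau=0$, every nonzero group has norm above $\sqrt{h\lambda}$. Then the nonzero groups are eventually fixed, and we let $\mathcal J$ be their union. In both cases, for large $k$,
$$p(\mathcal J)=R(x^k)\le K,\qquad x^{k+1}=\big(x^k+hg(x^k)\big)_{\mathcal J}.$$
On vectors supported in $\mathcal J$, this affine map is a contraction with factor $1-h\mu$, by (A1). Its fixed point $x^*$ minimizes $f$ over these vectors, so $g(x^*)_{\mathcal J}=0$. The lower bounds on entries or groups pass to the limit, so $R(x^*)=p(\mathcal J)$.

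Let $x$ be close to $x^*$. Then $\operatorname{supp}x\supseteq\operatorname{supp}x^*$. If $x$ is supported in $\mathcal J$, then $F(x)\ge F(x^*)$. Otherwise $R(x)-R(x^*)$ is at least $\tau$ when $\tau>0$, and at least $\lambda$ when $\tau=0$. Continuity of $f$ then gives $F(x)\ge F(x^*)$ again.

(iii) Let $u^*=\sqrt h\,g(x^*)$, which vanishes on $\mathcal J$. If $j\notin\mathcal J$ belongs to a group meeting $\mathcal J$, then (2.1) gives $(u^*_j)^2\le\tau$ in the limit. Hence $D(\mathcal J,u^*)=p(\mathcal J)$. Also $D(\mathcal T_k,\cdot)=D(\mathcal J,\cdot)$ for large $k$. Letting $k\to\infty$ in (3.9), we get
$$h\big(f(x^*)-f(\bar x)\big)+cR(x^*)\le B,$$
which is (3.4).

Let $d=x^*-\bar x$. The sum in (2.9) is at most $\sqrt{R(\bar x)}\,\|x^k-\bar x\|$, and $\Gamma_k\to0$. Passing to the limit in (2.9) and using (3.10), we find
$$\|Ad\|^2=\langle\varepsilon,Ad\rangle+\langle g(x^*),\bar x-x^*\rangle\le\sqrt\omega\,\|Ad\|+\sqrt{R(\bar x)/h}\;\|d\|.$$
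Since $\sqrt\mu\,\|d\|\le\|Ad\|$, this proves (3.5). □

**Remark 3.1.** With $\theta_k=\max\{(1-\rho h\mu)^k\theta_0,1\}$, the second term of (3.3) decreases geometrically from the first iteration. It reaches its final value within $\lceil(\rho h\mu)^{-1}\log\theta_0\rceil$ iterations.

**Remark 3.2.** Suppose that $\varepsilon\ne0$, and scale $(\lambda,\tau)$ so that $R(\bar x)=\|\varepsilon\|^2/(\kappa\chi)$. Then $K\ge(C_0+\kappa)R(\bar x)$ implies (3.1). Since $h\chi\ge1/(4L)$, (3.5) gives
$$\|x^*-\bar x\|\le3\|\varepsilon\|/\sqrt\mu.$$
This bound depends on neither $L$ nor the stepsize.

### 3.2 Relation to global minima

**Corollary 3.1.** *Assume (A1) and (A2).*

(i) *If (1.1) has a nonzero global minimum and $K\ge C_0\min F$, then $F(x^*)\le C_1\min F$.*

(ii) *Let $b=A\bar x$ with $\bar x\ne0$ and $K\ge C_0R(\bar x)$. If*
$$\min_{j\in\mathcal S}\bar x_j^2>\frac{\lambda+\tau}{h\mu^2},$$
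*then $x^*=\bar x$, and this is the unique global minimum of (1.1).*

*Proof.* (i) Take $\bar x$ to be a nonzero global minimum. Then (3.1) holds because $\omega/\chi\le f(\bar x)$. Apply (3.4), noting that $\chi\ge1$ and $C_1\ge1$.

(ii) Here $\omega=0$. Put $a=\min_{j\in\mathcal S}|\bar x_j|$ and $d=x^*-\bar x$. The sum in (2.9) is at most $\sqrt{\lambda+\tau}\,\|x^k-\bar x\|^2/a$. In the limit,
$$\mu\|d\|^2\le\|Ad\|^2=\langle g(x^*),\bar x-x^*\rangle\le\frac1a\sqrt{\frac{\lambda+\tau}{h}}\;\|d\|^2,$$
which forces $d=0$.

If $F(x)\le F(\bar x)=R(\bar x)$, then $R(x-\bar x)\le2R(\bar x)\le K$. With $\mathcal M=\mathcal S\setminus\operatorname{supp}x$, we get
$$\mu a^2|\mathcal M|\le\mu\|x-\bar x\|^2\le R(\bar x)-R(x)\le(\lambda+\tau)|\mathcal M|.$$
Since $h\mu<1$, we have $\mu a^2>\lambda+\tau$. So $\mathcal M=\emptyset$ and $x=\bar x$. □

### 3.3 Recovery bound under random noise

Let $1\le S\le N$ and $S\le s\le Sn_{\max}$, and put
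$$\Lambda:=S\log\frac{eN}{S}+s\log\frac{eSn_{\max}}{s}.$$
This quantity governs the minimax rate for mix sparse regression [4, 19].

**Corollary 3.2.** *Let $0<\mu\le L$, $\kappa=L/\mu$ and $t=4(1+64\kappa)$. Suppose that*
$$\mu\|x\|^2\le\|Ax\|^2\le L\|x\|^2\quad\text{whenever }\|x\|_{2,0}\le tS\text{ and }\|x\|_0\le ts. \tag{3.11}$$
*Let $b=A\bar x+\varepsilon$, where $\bar x\neq0$, $\|\bar x\|_{2,0}\le S$, $\|\bar x\|_0\le s$, and $\mathbb E\,e^{\langle a,\varepsilon\rangle}\le e^{\nu^2\|a\|^2/2}$ for some $\nu>0$ and all $a\in\mathbb R^m$. Run Algorithm 2.1 with any $h<1/L$, with (A2) for $\rho=1/2$, and with*
$$\lambda=\gamma/S,\qquad\tau=\gamma/s,\qquad\gamma:=48\nu^2\Lambda/\chi.$$
*Then, with probability at least $1-e^{-t\Lambda}$, the iterates converge to a local minimum $x^*$ with $\|x^*\|_{2,0}\le tS$, $\|x^*\|_0\le ts$ and*
$$\|x^*-\bar x\|^2\le10^4\,\frac{\kappa\,\nu^2\Lambda}{\mu}.$$

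*Proof.* Take $K=t\gamma$. Then (3.11) implies (A1). Since $R(\bar x)\le2\gamma$, we have $C_0R(\bar x)\le K/2$.

For $0<y\le1$, a set of size $M$ has at most $y^{-l}e^{yM}$ subsets of size at most $l$. Apply this to the groups with $y=S/N$, and then to the entries of the chosen groups with $y=s/(Sn_{\max})$. It follows that, for $r\ge1$, at most $e^{r\Lambda}$ index sets meet at most $rS$ groups and have at most $rs$ elements.

Let $\Pi_{\mathcal J}$ be the orthogonal projection onto the span of the columns of $A$ indexed by $\mathcal J$. Then
$$\omega\le\max_{p(\mathcal J)\le3K}\|\Pi_{\mathcal J}\varepsilon\|^2.$$
There are at most $e^{3t\Lambda}$ such sets, and each has $|\mathcal J|\le3ts\le3t\Lambda$. With an independent standard Gaussian vector $Z$,
$$\mathbb E\,e^{\|\Pi_{\mathcal J}\varepsilon\|^2/(4\nu^2)}=\mathbb E\,e^{\langle\Pi_{\mathcal J}Z,\varepsilon\rangle/(\sqrt2\nu)}\le\mathbb E\,e^{\|\Pi_{\mathcal J}Z\|^2/4}\le2^{|\mathcal J|/2}\le e^{3t\Lambda/2}.$$
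By Markov's inequality and a union bound, $\omega\le24t\nu^2\Lambda$ with probability at least $1-e^{-t\Lambda}$.

On this event $\omega/\chi\le K/2$, so Theorem 3.1 applies. The sparsity bounds follow from $R(x^*)\le K$. Since $t\le260\kappa$ and $h\chi\ge1/(4L)$,
$$\omega\le6240\,\kappa\nu^2\Lambda,\qquad\frac{R(\bar x)}{h\mu}\le384\,\kappa\nu^2\Lambda.$$
Now use (3.5) and $\sqrt{6240}+\sqrt{384}<100$. □

**Remark 3.3.** In the normalization of [13], $\mu=1-\delta$ and $L=1+\delta$. As $\kappa\to\infty$, the two results compare as follows, up to absolute constants.

| | [13, Theorem 1 and (8)] | Corollary 3.2 |
|---|---|---|
| Groups and entries in the condition on $A$ | $\kappa^2S,\ \kappa^2s$ | $\kappa S,\ \kappa s$ |
| Groups and entries of the output | $\kappa^2S,\ \kappa^2s$ | $\kappa S,\ \kappa s$ |
| Squared error | $\kappa^4\nu^2\Lambda$ | $\kappa^2\nu^2\Lambda$ |
| Stepsize | $h=1$ | any $h<1/L$ |

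For $\kappa$ near $1$, the constants in [13] are smaller. That paper also proves exact support recovery under noise by a second stage, which we do not consider.

**Remark 3.4.** Let the rows of $A$ be independent $N(0,\Sigma/m)$ vectors, with the spectrum of $\Sigma$ in $[1/\kappa_0,1]$. For $l\le m$, the singular values of a standard Gaussian $m\times l$ matrix lie within $\sqrt l+r$ of $\sqrt m$ with probability at least $1-2e^{-r^2/2}$ [5, Theorem II.13]. Take $t=4(1+576\kappa_0)$ and $r=2\sqrt{t\Lambda}$, and use the count of supports above. If $m\ge36t\Lambda$, then (3.11) holds with $\mu=1/(4\kappa_0)$ and $L=9/4$, with probability at least $1-2e^{-t\Lambda}$. Thus $O(\kappa_0\Lambda)$ measurements suffice.

## 4 Worst-case examples

Fix integers $S,r\ge1$ and $q\ge2$. Take $(q+1)S$ groups, each of size at least $r$, and mark $r$ indices in each. Let $\mathcal S$ be the set of marked indices in the first $S$ groups, and let $\mathcal J$ be the set of the other marked indices. Put $s=rS$ and $\bar R=\lambda S+\tau s$.

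In each example below, $\bar x$ is a nonzero multiple of $\mathbf 1_{\mathcal S}$ and $b=A\bar x$. Thus $R(\bar x)=\bar R$ and $\omega=0$. Parts (i) and (iii) are in the spirit of the examples for cardinality-constrained methods in [1] and [2, 12], respectively.

**Proposition 4.1.**

(i) *Let $\kappa=4q$. There is a matrix satisfying JSEC$(\kappa\bar R/8;1/\kappa,1)$ with the following property. For every multiple $\bar x$ of $\mathbf 1_{\mathcal S}$, and all sequences of stepsizes and parameters, the IMTC started at zero has*
$$\|x^k-\bar x\|^2\ge\frac q{q+1}\|\bar x\|^2\quad\text{for all }k.$$

(ii) *Let $0<\mu\le L$ and $h<1/L$. There are a matrix satisfying JSEC$(K;\mu,L)$ for all $K$ and a vector $\bar x$ such that, for every sequence $\{\theta_k\}$ in Algorithm 2.1, equality holds in (3.5) and $F(x^*)=F(\bar x)/(h\mu)$.*

(iii) *Let $\kappa=1+2\sqrt q$ and $h<1$. There are a matrix satisfying JSEC$(K;1/\kappa,1)$ for all $K$, a vector $\bar x$, and a fixed point $\hat x$ of the iteration with $\theta_k\equiv1$ such that*
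$$F(\hat x)\ge R(\hat x)=\frac{(\kappa-1)^2}{4}F(\bar x).$$

*Proof.* (i) Let $Q$ be diagonal, with entries $1/q$ on $\mathcal S$ and $1$ elsewhere. Define the unit vector $\xi$ and the matrix $A$ by
$$\xi=\frac{\mathbf 1_{\mathcal S}-q^{-1/2}\mathbf 1_{\mathcal J}}{\sqrt{2s}},\qquad A=(\mathbf I-\xi\xi^\top)Q^{1/2}.$$
Then $\|A\|\le1$.

Every $x$ satisfies $R(x)\ge(\bar R/s)\,|\mathcal J\cap\operatorname{supp}x|$. If $R(x)\le q\bar R/2$, then $\operatorname{supp}x$ contains at most half of $\mathcal J$, so $\|\xi_{\operatorname{supp}x}\|^2\le3/4$. Hence
$$\|Ax\|^2=\|Q^{1/2}x\|^2-\langle\xi,Q^{1/2}x\rangle^2\ge\tfrac14\|Q^{1/2}x\|^2\ge\frac{\|x\|^2}{4q}.$$

Put $o=\mathbf 1_{\mathcal S\cup\mathcal J}$. Direct computation gives $A^\top A\mathbf 1_{\mathcal S}=o/(2q)$ and $A^\top A\mathbf 1_{\mathcal J}=o/2$. So the gradient step preserves the line $\mathbb Ro$. Both thresholding steps preserve it too, because they treat all marked entries and all groups alike. The squared distance from $\bar x$ to this line is $q\|\bar x\|^2/(q+1)$.

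For the other two parts, note that a group $z_{\mathcal G_i}$ with $r$ equal nonzero entries and no others is kept if $\|z_{\mathcal G_i}\|^2>h\theta_k\bar R/S$, and is set to zero otherwise.

(ii) Let $A$ be diagonal, with entries $\sqrt\mu$ on $\mathcal S$ and $\sqrt L$ elsewhere. Choose $\|\bar x\|^2=\bar R/(h\mu^2)$. At $x=0$ we have $z=h\mu\bar x$, whose nonzero groups have squared norm $h\bar R/S$. Thus $x^k=0$ for all $k$, and both claims follow.

(iii) Put
$$a_1=\frac{\mathbf 1_{\mathcal S}}{\sqrt s},\qquad a_2=\frac{\mathbf 1_{\mathcal J}}{\sqrt{qs}},\qquad\xi=\frac{a_1-a_2}{\sqrt2}.$$
Choose $A$ with $A^\top A=\mathbf I-(1-1/\kappa)\xi\xi^\top$. Then $(A^\top A)^{-1}a_1=a_1+\sqrt q\,(a_1-a_2)$. With $\beta=\sqrt{\bar R/h}$, take
$$\bar x=\beta(1+\sqrt q)\,a_1,\qquad\hat x=\beta\sqrt q\,a_2.$$
We get $g(\hat x)=\beta a_1$, so $z=\hat x+h\beta a_1$.

The first $S$ groups of $z$ have squared norm $h\bar R/S$ and are removed. The others have squared norm $\bar R/(hS)>h\bar R/S$ and are kept. So $\hat x$ is a fixed point, and $R(\hat x)=q\bar R=qF(\bar x)$. □

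By (i), the factor $C_0$ in (3.1) cannot be replaced by $\kappa/8$ for any choice of stepsizes and parameters, since the magnitude of $\bar x$ is arbitrary there. By (ii), the noiseless recovery bound (3.5) is exact, and $C_1$ is optimal up to the factor $4/(1-\rho)$. By (iii), the limits allowed by [7, Theorem 3.2] can exceed the minimum value by a factor of order $\kappa^2$. On the same instance, with $h=\rho=1/2$, continuation from zero gives $F(x^*)\le16\kappa F(\bar x)$. We have not determined the best coefficient of $\kappa$ in $C_0$, which lies between $1/8$ and $4$.

## References

[1] K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *Journal of Machine Learning Research*, 22, 2021.

[2] K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. *International Conference on Machine Learning*, 2022. arXiv:2204.08274.

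[3] T. Blumensath and M. E. Davies. Iterative thresholding for sparse approximations. *Journal of Fourier Analysis and Applications*, 14:629–654, 2008.

[4] T. T. Cai, A. R. Zhang, and Y. Zhou. Sparse group Lasso: Optimal sample complexity, convergence rate, and statistical inference. *IEEE Transactions on Information Theory*, 68, 2022. arXiv:1909.09851.

[5] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland, 2001.

[6] Y. Hu, X. Hu, and X. Yang. On convergence of iterative thresholding algorithms to approximate sparse solution for composite nonconvex optimization. *Mathematical Programming*, 211:181–206, 2025.

[7] Y. Hu, J. Lu, X. Yang, and K. Zhang. Mix sparse optimization: Theory and algorithm. Manuscript.

[8] Y. Hu, J. Lu, X. Yang, and K. Zhang. Iterative mix thresholding algorithm with continuation technique for mix sparse optimization and application. *Journal of Global Optimization*, 91(3):511–534, 2025.

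[9] P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *Advances in Neural Information Processing Systems*, 27, 2014.

[10] Y. Jiao, B. Jin, and X. Lu. Iterative soft/hard thresholding with homotopy continuation for sparse recovery. *IEEE Signal Processing Letters*, 24(6):784–788, 2017.

[11] H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[12] H. Liu and R. Foygel Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Information and Inference*, 9(4):899–933, 2020.

[13] S. Liu, Z. Li, Y. Zhang, and J. Yin. Exact recovery in the double sparse model: Sufficient and necessary signal conditions. arXiv:2501.04551, 2025.

[14] M. Ndaoud. Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach. arXiv:2008.12236, 2020.

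[15] G. Obozinski and F. Bach. Convex relaxation for combinatorial penalties. arXiv:1205.1240, 2012.

[16] N. Simon, J. Friedman, T. Hastie, and R. Tibshirani. A sparse-group Lasso. *Journal of Computational and Graphical Statistics*, 22(2):231–245, 2013.

[17] L. Xiao and T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM Journal on Optimization*, 23(2):1062–1091, 2013.

[18] T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, 57(9):6215–6221, 2011.

[19] Y. Zhang, Z. Li, S. Liu, and J. Yin. A minimax optimal approach to high-dimensional double sparse linear regression. *Journal of Machine Learning Research*, 25, 2024. arXiv:2305.04182.
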